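\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fD}{\mathfrak{D}}

\begin{document}
\title{Private Key Generation in Clustered and Planar Multi-Hop Networks with Unknown Colluding Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers private key generation over multi-hop pairwise-independent networks (PINs) in which an unknown set of relays, possibly most of them, colludes with Eve. Public discussion is authenticated and unlimited. First, the private key capacity is found exactly for clustered networks of any topology, where link rates between clusters have product form and the coalition is constrained separately in each cluster. Then, we consider a planar network with links of bounded range. The honest relays form a Poisson process of known density $\mu$ in an $L\times W$ rectangle, Alice and Bob have high-rate access to its two ends, and Eve adds any number of relays wherever she likes. For every $\mu$ above the percolation threshold and all large $W$, a key rate proportional to $W$ is achievable with outage probability $Le^{-cW}$. Below the threshold, the capacity of a large square is zero. As $\mu$ and $W$ grow, the achievable rate approaches the cut-set bound of the honest relays in ratio, even over exponentially many hops. Above the threshold, we also show that evenly spread pairs of users in a $W\times W$ square obtain rate of order $1/W$ each, provided both users lie in the giant honest component. All the schemes are linear and tolerate malicious relays.
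\end{abstract}

\section{Introduction}
The pairwise-independent network (PIN) \cite{ye,nit} describes key generation when each pair of neighboring terminals has its own source of common randomness. Examples are reciprocal fading channels and quantum key distribution links. If all relays are trusted, the key capacity between Alice and Bob is a minimum cut \cite{ye,nit}. If a \emph{known} set of relays is compromised, it is the minimum cut of the remaining network \cite{cn}.

In practice the compromised relays are not known. Xu, Ding and Dai \cite{xdd} solved this problem for a two-hop network with $M$ parallel, non-colluding relays. They send one message through each relay and apply random binning, and the cost of privacy is the rate of a single relay. The same principle underlies multipath key relay \cite{salvail}, and Sayyari and Langberg \cite{sl} obtain rate $d-t$ against a total of $t$ observed nodes in $d$-connected networks. This principle does not scale to large networks. If each relay is compromised with a fixed probability, the chance that a path avoids the coalition decays exponentially with its length, and binning leaves almost nothing.

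Existing works have shown that secrecy is still possible in this regime, at a lower rate. Beals and Sanders \cite{bs} carry one key along a chain of randomly compromised clusters whose size is logarithmic in the distance. The scheme of Zhou, Lv, Huang and Ma \cite{zlhm} is secure unless the coalition forms a cut, but it uses the whole network for one key. One can run such a scheme in parallel strips of a planar network of width $W$ and length $L$. The strips must have width of order $\log L$ for their honest relays to stay connected, so the total rate is only of order $W/\log L$. Secrecy scaling laws have also been studied in physical-layer models with outside eavesdroppers and trusted relays \cite{kke,capar}.

The question investigated in this paper is how much of the cut-set bound survives when a large, unknown part of a multi-hop network colludes. There are three main results.

First, Theorem \ref{th:cluster} gives the exact capacity of clustered PINs, where link rates between clusters have product form and the coalition is constrained cluster by cluster. The topology and the number of hops are arbitrary, and the capacity equals the cut-set bound.

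Second, Theorem \ref{th:plane} treats planar networks with links of bounded range, Poisson honest relays of known density, and high-rate access links at the two ends. The compromised relays are arbitrary in number and position. If the honest density exceeds the percolation threshold, the outage capacity is of order $W$ for all lengths up to exponential in $W$, so the logarithmic loss disappears. When the density and the width are large, the loss relative to the cut-set bound is an arbitrarily small fraction.

Third, Corollary \ref{co:pairs} serves many pairs at once. For evenly spread users in the giant honest component, it recovers the square-root scaling law of networks without adversaries \cite{fdtt}.

The algorithm is a vector version of the scheme in \cite{zlhm}, in which every link is assigned a subspace of the key space. The work lies in keeping these subspaces small. For clusters we use a tensor product of Reed--Solomon codes, which is related to the bivariate sharing of \cite{bgw,srr,sl}. For long distances we use checks that become rarer as their scale grows. This idea comes from fault-tolerant computation \cite{gacs,yk}, and the closest instance is the constant-rate quantum memory on a line of Gidney and Bergamaschi \cite{gb}. Our analysis counts lost dimensions instead of failed blocks, which gives an outage probability exponentially small in the width. Malicious relays are handled by dispute control \cite{bh}.

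\section{Multi-Hop Pairwise Independent Network Model}
The terminals are Alice ($A$), Bob ($B$) and a finite set $\cV$ of relays. For each link $e=uv$, terminals $u$ and $v$ observe $n$ i.i.d.\ copies of finite-valued variables $Y_{uv}$ and $Y_{vu}$, respectively. The pairs belonging to different links are independent. The \emph{rate} of the link is $I_e=I(Y_{uv};Y_{vu})$, and a missing link has rate zero. The remaining definitions are listed below.
\begin{itemize}
\item The terminals have private randomness and may talk for any finite number of rounds over an authenticated public broadcast channel. Alice and Bob then output keys $K_A,K_B\in\mathcal K$.
\item A nonempty family $\fD$ of subsets of $\cV$ lists the possible \emph{coalitions}. The protocol may depend on $\fD$, but not on the actual coalition $\cD\in\fD$. The relays in $\cH=\cV\setminus\cD$ are \emph{honest}. The view $Z$ of the coalition consists of the public messages and the observations and randomness of its members.
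\item A \emph{curious} coalition follows the protocol. A \emph{malicious} coalition may send arbitrary messages.
\item A rate $R$ is \emph{achievable} if, for every $\alpha>0$ and all large $n$, some protocol has $\log|\mathcal K|\ge n(R-\alpha)$ and
\begin{equation}\label{eq:sec}
\|P_{K_AK_BZ}-P_{UU}\times P_Z\|_{\rm TV}\le\alpha
\end{equation}
for every $\cD\in\fD$ and every permitted behavior of $\cD$. Here $U$ is uniform on $\mathcal K$. The private key capacity $C(\fD)$ is the supremum of the achievable rates.
\end{itemize}
All lower bounds below are proved for malicious coalitions and all upper bounds for curious ones, so each result holds in both models.

\section{Private Key Capacity of the Clustered PIN}
A PIN is \emph{clustered} if the terminals are partitioned into clusters $\cV_z$, with Alice and Bob in singleton clusters, and
\begin{equation}
I_{uv}=\gamma_{zz'}w_uw_v\quad\text{for }u\in\cV_z,\ v\in\cV_{z'},\ z\ne z'.
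\end{equation}
Here $\gamma_{zz'}=\gamma_{z'z}\ge0$, $w_u\ge0$ and $w_A=w_B=1$. Links inside a cluster are arbitrary. Each relay cluster has a nonempty family $\fD_z$ of subsets, and $\fD$ consists of all unions $\bigcup_z\cD_z$ with $\cD_z\in\fD_z$. Define
\begin{equation}\label{eq:h}
h_z=\min_{\cD_z\in\fD_z}\sum_{u\in\cV_z\setminus\cD_z}w_u,\qquad h_A=h_B=1.
\end{equation}

\begin{theorem}\label{th:cluster}
For a clustered PIN with this family of coalitions,
\begin{equation}\label{eq:cluster}
C(\fD)=\min_{\mathcal Z}\sum_{z\in\mathcal Z,\ z'\notin\mathcal Z}\gamma_{zz'}h_zh_{z'},
\end{equation}
where $\mathcal Z$ ranges over the sets of clusters that contain Alice's cluster but not Bob's.
\end{theorem}
\begin{IEEEproof}
For achievability, we reduce key generation to a choice of subspaces, and then choose them so that each cluster acts as one trusted node. The converse is the cut-set bound for the worst coalition. The two parts are given in the next two subsections.
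\end{IEEEproof}

\subsection{Proof of Achievability}
\subsubsection{Subspace Schemes}
All fields below are finite and have one fixed characteristic. A \emph{scheme} on a graph with terminals $A,B$ consists of a nonzero finite-dimensional space $E$ over a field $\F$ and a subspace $S_e\subseteq E$ for each edge. The \emph{load} of $e$ is
\[
\ell(e)=\dim S_e/\dim E\le1 .
\]
A \emph{flow} of value $x\in E$ from one vertex to another is a family $f_{uv}=-f_{vu}\in S_{uv}$ whose net outflow is $x$ at the first vertex, $-x$ at the second and zero elsewhere. A set $\cH$ of vertices \emph{carries} the scheme if every $x\in E$ is the value of a flow from $A$ to $B$ that uses only edges within $\cH\cup\{A,B\}$.

By linearity, it suffices to check this on a spanning set of $E$. Passing to an extension field preserves both loads and carrying, and we do so whenever needed. The flows may depend on $\cH$, because they appear only in the analysis and never in Algorithm 1.

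\begin{figure}[htbp]
\hrulefill

{\bf Algorithm 1:} Key Generation from a Subspace Scheme

\hrulefill

Step 1: Link Keys:
\begin{itemize}
\item Each link $uv$ distills a pairwise key and reads it as independent uniform elements $X_{uv}=-X_{vu}$ of $S_{uv}$, one for each run of Step 2.
\end{itemize}
Step 2: Public Sums:
\begin{itemize}
\item Each relay $u$ announces $F_u=\sum_vX_{uv}$.
\item Alice sets $K_A=\sum_vX_{Av}$, and Bob sets $K_B=-\sum_vX_{Bv}-\sum_uF_u$.
\end{itemize}
Step 3: Verification (after each batch of runs):
\begin{itemize}
\item Alice and Bob compare a short random linear hash. If it differs, all terminals announce their link values for this batch, and one inconsistent link or relay is deleted.
\end{itemize}
\hrulefill
\end{figure}

\begin{lemma}\label{le:key}
If a scheme satisfies $R\,\ell(e)\le I_e$ on every link, then $R$ is achievable against the family of all $\cD$ such that $\cV\setminus\cD$ carries the scheme.
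\end{lemma}
\begin{IEEEproof}
A link with no end in $\cD$ distills a key at any rate below $I_e$, with vanishing distance from an ideal key \cite{ac,mw}. We may therefore treat these keys as ideal. Reveal to the coalition everything on the other links, and condition on it.

Let $f$ be a flow of value $x$ that avoids $\cD$. The shift $X\mapsto X+f$ preserves the distribution of the link values. It changes no honest announcement and no link that touches $\cD$, and it adds $x$ to $K_A$. Hence $K_A$ is uniform and independent of the coalition's view, whatever the coalition announces. By antisymmetry, $K_B=K_A$ if all announcements are correct. In general, $\Delta=K_B-K_A$ is determined by the coalition's announcements and the links that touch $\cD$.

Use $b$ batches of $b$ runs, and let $\tau=\lceil\sqrt b\,\rceil$. After a batch, Alice announces a uniformly random surjective linear map $E^b\to\F^\tau$ and its value on her batch key. Bob announces whether his value agrees. A nonzero $\Delta$ passes this test with probability at most $|\F|^{-\tau}$, and Bob's verdict is already known to the coalition. If the test passes, the users keep $b\dim E-\tau$ coordinates complementary to the hash. Alice's retained coordinates are still uniform and secret.

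If the test fails, the link values announced in Step 3 cannot all be consistent, since consistency implies $K_B=K_A$. Either the two ends of a link disagree, and then that link touches $\cD$, or the values of a relay do not sum to its announcement, and then that relay is in $\cD$. Deleting this link or relay affects no flow that avoids $\cD$. So the number of failed batches is at most the total number $b_0$ of links and relays.

The users output the first $b-b_0$ accepted batches. As $b\to\infty$, the error probability $b|\F|^{-\tau}$ and the fraction of discarded symbols vanish. Each key symbol then consumes $\ell(e)+o(1)$ symbols on link $e$.
\end{IEEEproof}

\subsubsection{Operations on Schemes}
We will use three operations.

{\bf Averaging:} Given finitely many schemes on one graph, take a direct sum of suitably many copies of each. This realizes any rational convex combination of their loads. The sum is carried by every set that carries all the summands.

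{\bf Rerouting:} Take a scheme on a graph $\Gamma$, and assign to each edge $g$ of $\Gamma$ a set $\Lambda(g)$ of edges of another graph. Give edge $e$ of that graph the subspace $\sum_{g:e\in\Lambda(g)}S_g$, so that
\begin{equation}\label{eq:reroute}
\ell(e)\le\sum_{g:\,e\in\Lambda(g)}\ell(g).
\end{equation}
Suppose $\cH'$ carries the scheme on $\Gamma$. Let $\pi$ map $\cH'\cup\{A,B\}$ into $\cH\cup\{A,B\}$ and fix $A$ and $B$. Suppose that, for each edge $g=zz'$ within $\cH'\cup\{A,B\}$, a possibly empty path in $\Lambda(g)$ joins $\pi(z)$ to $\pi(z')$ within $\cH\cup\{A,B\}$. Sending $f_{zz'}$ along this path shows that $\cH$ carries the new scheme.

{\bf Clustering:} The third operation replaces vertices by clusters.

\begin{lemma}\label{le:tensor}
Take a scheme on $\Gamma$. Replace the nonterminal vertices $z$ by disjoint sets $\cV_z$, with integer weights $w_u\ge0$ and integer thresholds $h_z\ge1$. Give $A$ and $B$ weight and threshold one. Then there is a scheme that uses only links $uv$ with $u\in\cV_z$, $v\in\cV_{z'}$ and $zz'\in\Gamma$, and has
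\begin{equation}\label{eq:tensor}
\ell(uv)\le\ell(zz')\,\frac{w_u}{h_z}\,\frac{w_v}{h_{z'}} .
\end{equation}
It is carried by $\cH$ whenever the original scheme is carried by the set of $z$ with $\sum_{u\in\cH\cap\cV_z}w_u\ge h_z$.
\end{lemma}
\begin{IEEEproof}
Give each $u\in\cV_z$ its own $w_u$ columns of a Vandermonde matrix with $h_z$ rows, and let $T_u\subseteq\F^{h_z}$ be their span. Define
\begin{align*}
E'&=E\otimes\bigotimes_z\F^{h_z},\\
S'_{uv}&=S_{zz'}\otimes T_u\otimes T_v\otimes\bigotimes_{z''\ne z,z'}\F^{h_{z''}},
\end{align*}
where $T_u$ and $T_v$ occupy the factors $z$ and $z'$. This gives \eqref{eq:tensor}.

Call $z$ good if its weight in $\cH$ is at least $h_z$. For good $z$, the spaces $T_u$ with $u\in\cH\cap\cV_z$ span $\F^{h_z}$. So $E'$ is spanned by tensors $x\otimes y$, $y=\bigotimes_zy_z$, in which each good $z$ has $y_z\in T_{u(z)}$ for some $u(z)\in\cH\cap\cV_z$. Put $u(A)=A$ and $u(B)=B$. Take a flow $f$ of value $x$ through the good vertices, and send $f_{zz'}\otimes y$ over the link $u(z)u(z')$. This is a flow of value $x\otimes y$ through $\cH$.
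\end{IEEEproof}

\subsubsection{Analysis of the Key Rate}
The right side of \eqref{eq:cluster} is continuous in the weights, and links may be used below their rates. So we may round the weights down to rationals, and then scale them to integers by adjusting $\gamma$. Discard the clusters with $h_z=0$.

Let $R>0$ be smaller than the right side of \eqref{eq:cluster}. By the max-flow min-cut theorem, there is a rational distribution on $A$--$B$ paths of clusters that uses each pair $zz'$ with probability at most $\gamma_{zz'}h_zh_{z'}/R$. A path defines a scheme with $E=\F$, with $S_e=\F$ on the path and $S_e=0$ elsewhere. Average these schemes and apply Lemma \ref{le:tensor}. The result has $\ell(uv)\le I_{uv}/R$, and by \eqref{eq:h} it is carried by $\cV\setminus\cD$ for every $\cD\in\fD$. Lemma \ref{le:key} shows that $R$ is achievable.

\subsection{Proof of Converse}
For any PIN, let $\lambda(\cH)$ be the minimum total rate of an $A$--$B$ cut in the network restricted to $\cH\cup\{A,B\}$. The standard bound \cite{ac,cn} is
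\begin{equation}\label{eq:cut}
C(\fD)\le\min_{\cD\in\fD}\lambda(\cV\setminus\cD).
\end{equation}
To see it, fix $\cD$ and a minimum cut. Let $X_1$, $X_2$ and $X_\cD$ collect the observations and randomness of the two sides and of the coalition. Since the links are independent, $I(X_1;X_2|X_\cD)=n\lambda(\cV\setminus\cD)$. Each public message is a function of the earlier messages and one of $X_1,X_2,X_\cD$, so conditioning on it cannot increase this quantity. Hence $I(K_A;K_B|Z)\le n\lambda(\cV\setminus\cD)$. By \eqref{eq:sec}, the left side is at least $(1-O(\alpha))\log|\mathcal K|-O(1)$, which proves \eqref{eq:cut}.

Now choose in every cluster a set attaining \eqref{eq:h}, and consider only cuts that split no cluster. Then \eqref{eq:cut} gives the upper bound in \eqref{eq:cluster}.

\begin{Remark}
For the network of \cite{xdd}, use both links of relay $i$ at the smaller rate $I_i$, and take one cluster with $w_i=I_i$. Theorem \ref{th:cluster} and \eqref{eq:cut} recover the capacity $\sum_iI_i-\max_iI_i$.

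For a multi-hop example, take $k\ge2$ layers of $M$ relays, with unit-rate links between all relays of consecutive layers. Join Alice to the first layer and Bob to the last by links of rate $M$, and let up to $t<M$ relays of \emph{each} layer collude. The capacity is $(M-t)^2$ for every $k$. In contrast, a fixed path avoids a random coalition of this kind with probability at most $(1-t/M)^k$.
\end{Remark}

\section{Key Generation in Planar Wireless Networks}
In this section the relays are scattered in the plane. A region may contain no honest relay at all, so Theorem \ref{th:cluster} does not apply directly.

\subsection{Model}
The relay set $\cV$ is a finite subset of $\Omega=[0,L]\times[0,W]$, where $L\ge2$. Two relays at distance $d\le1$ share a link of rate $\varphi(d)$, where $\varphi:[0,1]\to(0,\infty)$ is nonincreasing. More distant relays share no link. The honest relays form a Poisson process of density $\mu$. Define
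\begin{equation}\label{eq:J}
J=\int_{|z|\le1,\ z_1>0}z_1\varphi(|z|)\,dz=2\int_0^1t^2\varphi(t)\,dt .
\end{equation}
Unit-rate links, as used when counting multiplexing gain, give $J=2/3$. Alice is linked to every relay within distance one of the left side, and Bob to every relay within distance one of the right side. These \emph{access links} have rate at least $J\mu^2W$. Since loads never exceed one, they do not restrict key rates up to this value.

A rate is \emph{achievable with outage} $\epsilon\in(0,1)$ if there is a set $\cT$ of point configurations with two properties:
\begin{itemize}
\item the Poisson process belongs to $\cT$ with probability at least $1-\epsilon$;
\item for \emph{every} finite $\cV\subseteq\Omega$, the rate is achievable against $\{\cD\subseteq\cV:\cV\setminus\cD\in\cT\}$, whenever this family is nonempty.
\end{itemize}
Let $C_\epsilon$ be the supremum of these rates. Thus Eve may look at the honest relays and then add any number of her own. The protocol knows $\mu$ and all positions, but not which relays are honest.

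Let $\mu_c$ be the critical density for percolation of the planar Poisson graph with links of length at most one. We use three known facts about this graph \cite{mr,pp}, \cite[Ch.~10]{penrose}.
\begin{itemize}
\item[(P1)] If $\mu<\mu_c$, then with probability tending to one, every component in a square of side $s\to\infty$ has $O(\log s)$ points.
\item[(P2)] If $\mu>\mu_c$, then with probability tending to one as $s\to\infty$, a $3s\times s$ rectangle contains a curve that is made of pieces of links and joins its short sides.
\item[(P3)] If $\mu>\mu_c$, then with probability $1-e^{-\Omega(s)}$, the graph in a square of side $s$ has exactly one component of diameter at least $s/10$. We call it the \emph{giant component} of the square.
\end{itemize}

\subsection{Outage Capacity}
\begin{theorem}\label{th:plane}
In the planar model, the following statements hold.
\begin{itemize}
\item[(a)] For every $\mu>\mu_c$ there are $c,W_0>0$, depending only on $\mu$ and $\varphi$, such that
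\[
C_\epsilon\ge cW
\]
whenever $W\ge W_0$ and $\epsilon\ge Le^{-cW}$.
\item[(b)] For every $\delta>0$ there are $\mu_0,c,W_0>0$, depending only on $\delta$ and $\varphi$, such that
\[
C_\epsilon\ge(1-\delta)J\mu^2W
\]
whenever $\mu\ge\mu_0$, $W\ge W_0$ and $\epsilon\ge Le^{-cW}$.
\item[(c)] For all parameters, $C_\epsilon\le J\mu^2W/(1-\epsilon)$.
\item[(d)] Fix $\mu$ and $\epsilon$, and let $W$ be large. Then $C_\epsilon=0$ if $L\ge e^{2\mu W}$, and also if $\mu<\mu_c$ and $L=W$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Section \ref{ss:grid} constructs a scheme of nearly full rate on a grid with rare bad sites. Section \ref{ss:ach} transfers it to the plane, by percolation for (a) and by Lemma \ref{le:tensor} for (b). Parts (c) and (d) are proved in Section \ref{ss:conv}.
\end{IEEEproof}

\subsection{Proposed Multi-Scale Scheme}\label{ss:grid}
Consider the square grid with $m$ rows and $N$ columns. Join $A$ to every site of the first column and $B$ to every site of the last.

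\begin{lemma}\label{le:grid}
For every $\delta\in(0,1]$ there are $\eta,c,m_0>0$ with the following property. For all $m\ge m_0$ and $N\ge1$, there is a scheme with load at most $(1+\delta)/m$ on horizontal grid edges and at most $\delta/m$ on vertical ones. If the sites are bad independently, each with probability at most $\eta$, then the good sites carry this scheme with probability at least $1-Ne^{-cm}$.
\end{lemma}
\begin{IEEEproof}
Let $\theta=\delta/12$, and fix $j_0$ with $2^{-j_0}\le\theta$. Choose $j_1$ with $\theta m/2<2^{j_1}\le\theta m$. For large $m$ we have $j_1\ge j_0$. Extend the grid infinitely to the left and right by good sites.

{\bf Bands, boxes and ports:} Divide the rows into \emph{bands} of $2^{j_1}$ consecutive rows, discarding fewer than $\theta m$ rows. Halve the bands repeatedly to get bands of each level $j\in[j_0,j_1]$, with $2^j$ rows. Cut every band of level $j$ into \emph{boxes} of $8^j$ columns. Align the boxes so that a box of level $j>j_0$ consists of $16$ \emph{children}, eight in each half of its band.

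The first $2^j$ columns and the last $2^j$ columns of a box of level $j$ form two squares, called its \emph{hubs}. A \emph{hub edge} of level $j$ is an edge inside the band with at least one end in such a hub. A \emph{port} is a component of the good sites of a hub that contains more than $3/4$ of the corresponding outer column of the box. A hub has at most one port. A box is \emph{sound} if both its hubs have ports.

{\bf Subspaces:} We define a space $E_\beta$ and edge subspaces for each band $\beta$, by induction on its level. At level $j_0$, the space $E_\beta$ has one basis vector for each row. A horizontal edge gets the span of the vector of its row, and a vertical edge gets zero. If $\beta$ has halves $\beta'$ and $\beta''$, put
\begin{equation}
E_\beta=(E_{\beta'}\oplus E_{\beta''})/\langle q_\beta\rangle,
\end{equation}
where the nonzero vector $q_\beta$ is chosen below. Each edge inherits the image of its previous subspace, and edges between the halves get zero. At every level, including $j_0$, we then enlarge the subspaces of the hub edges to all of $E_\beta$. At level $j$,
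\begin{equation}\label{eq:dim}
\dim E_\beta=2^j-2^{j-j_0}+1\ge(1-\theta)2^j+1 .
\end{equation}

For a sound box $Q$ in $\beta$, let $U_Q\subseteq E_\beta$ be the space of values of flows from its left port to its right port through good sites of $Q$. The choice of endpoints within the ports does not matter, since hub edges admit all of $E_\beta$. For an unsound box put $U_Q=0$. The \emph{defect} $d_Q$ is the codimension of $U_Q$ in $E_\beta$. It depends only on the sites of $Q$.

{\bf Recursion for the defect:} Let $Q$ have level $j>j_0$. Intersect the spaces $U_{Q'}$ of its eight upper children, do the same for its lower children, and let $\widetilde U_Q\subseteq E_{\beta'}\oplus E_{\beta''}$ be the direct sum of the two intersections. Its codimension is at most $\sum_{Q'}d_{Q'}$.

If $Q$ is sound, then $U_Q$ contains the image of $\widetilde U_Q$. Indeed, let $x\ne0$ lie in the upper intersection. Then all eight upper children are sound. The facing ports of consecutive children each occupy more than half of their outer columns, so a hub edge joins them. Thus the eight flows of value $x$ can be concatenated. The left port of the first child contains more than $\frac38 2^j$ sites of the first column of $Q$, while the left port of $Q$ misses fewer than $\frac14 2^j$ of these sites. So the two ports meet, and the same holds on the right. The lower half is treated identically.

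As the sites vary, $\widetilde U_Q$ takes at most $2^{16^j}$ values, and this list is the same for all boxes of $\beta$. Over a large enough field, we can choose $q_\beta$ outside every proper subspace in the list. Passing to the quotient then lowers each positive codimension by one. Therefore
\begin{equation}\label{eq:rec}
d_Q\le\max\Big\{0,\ \sum_{Q'}d_{Q'}-1\Big\}\quad\text{if $Q$ is sound.}
\end{equation}
A box of level $j_0$ without bad sites has defect zero, since each basis vector flows along its row. By \eqref{eq:rec}, the same is true at every level.

{\bf Probability of an unsound box:} A hub of side $\nu=2^j$ has a port if it has a good top--bottom path and more than $3\nu/4$ disjoint good left--right paths. Otherwise, by Menger's theorem, some set of at most $3\nu/4$ good sites meets all good crossings in one of the two directions. By planar duality, two opposite sides are then joined by a self-avoiding path, with diagonal steps allowed, that has at most $3\nu/4$ good sites. This path has $l\ge\nu$ sites, of which at least $l/4$ are bad. There are at most $2\nu8^{l-1}$ candidate paths with $l$ sites. For $\eta\le2^{-92}$, we obtain
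\begin{align}
\Pr(Q\text{ is unsound})&\le2\sum_{l\ge\nu}2\nu8^{l-1}2^l\eta^{l/4}\nonumber\\
&\le(32\eta^{1/4})^\nu\le2^{-18\nu}.\label{eq:unsound}
\end{align}

{\bf Exponential moment:} Let $\xi=2^{17}$. We claim that, for small $\eta$, every box satisfies
\begin{equation}\label{eq:moment}
\mathbb E\,\xi^{d_Q}\le2 .
\end{equation}
At level $j_0$, the expectation is at most $1+16^{j_0}\eta\,\xi^{2^{j_0}}$. Choose $\eta\le2^{-92}$ so that this is at most $2$. This choice depends only on $\delta$. At a higher level, \eqref{eq:rec} and $d_Q\le\nu$ give
\[
\xi^{d_Q}\le1+\xi^{\nu}\mathbf 1\{Q\text{ is unsound}\}+\xi^{-1}\prod_{Q'}\xi^{d_{Q'}} .
\]
The $16$ children are disjoint, so their defects are independent. By \eqref{eq:unsound} and induction, the expectation is at most $1+2^{-\nu}+2^{16}/2^{17}\le2$. This proves \eqref{eq:moment}.

{\bf The top level:} Let $\rho=\lceil\theta2^{j_1}\rceil$. In each band of level $j_1$, take $\rho$ further one-dimensional quotients. Choose each kernel outside all proper images of the possible spaces $U_Q$, which is again possible over a large field. By \eqref{eq:dim}, the final space has dimension at least $(1-2\theta)2^{j_1}$. If $d_Q\le\rho$, then $Q$ is sound and $U_Q$ maps onto the final space. By \eqref{eq:moment}, this fails with probability at most $2\xi^{-\rho}$.

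At most $N$ boxes of the band meet the original grid, and the others have defect zero. If all defects are at most $\rho$, we can concatenate flows as before, from a site left of the original grid to a site right of it. Contracting the two extensions to $A$ and $B$ gives a scheme that the good sites carry. Take the direct sum over the bands of level $j_1$. Its dimension is at least $(1-3\theta)m$.

{\bf Analysis of the loads:} Finally, average over all $8^{j_1}$ horizontal shifts of the construction. A given edge is a hub edge of level $j$ for at most a fraction $(2^{j+1}+1)/8^j\le3\cdot4^{-j}$ of the shifts, and it then gains at most $2^j$ dimensions. Its mean gain is therefore at most $\sum_{j\ge j_0}3\cdot2^{-j}\le6\theta$. So the horizontal and vertical loads are at most
\[
\frac{1+6\theta}{(1-3\theta)m}\le\frac{1+\delta}{m}
\quad\text{and}\quad
\frac{6\theta}{(1-3\theta)m}\le\frac{\delta}{m}.
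\]
There are at most $m$ bands and $m^3$ shifts, and $\rho\ge\theta^2m/2$. The failure probability is thus at most $2m^4N\xi^{-\theta^2m/2}$, which is at most $Ne^{-cm}$ for a suitable $c$ and large $m$.
\end{IEEEproof}

\subsection{Proof of Achievability}\label{ss:ach}
\subsubsection{Part (a)}
For the analysis, extend the honest process to $\mathbb R\times[0,W]$. Identify the points left of $\Omega$ with Alice and those right of $\Omega$ with Bob. Every link of the extended graph becomes a link of the actual network or a loop.

Tile the strip by squares of side $s\ge2$. Keep $m=\lfloor W/s\rfloor-4$ rows, leaving two rows free at the top and at the bottom. Keep $N=\lceil L/s\rceil+6\le5L$ columns, with three full columns beyond each end of $\Omega$. These squares are the sites of a grid. Call a site good if both $3s\times s$ rectangles centered on it, horizontal and vertical, are crossed the long way by honest links.

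This event depends only on the $5s\times5s$ block centered on the site. By (P2), its probability tends to one as $s\to\infty$. A binary field with a fixed range of dependence, whose marginals are close enough to one, dominates an independent field with any prescribed parameter below one \cite{lss}. Carrying a scheme is an increasing property. So for a large fixed $s$, Lemma \ref{le:grid} with $\delta=1$ applies to the good sites.

For a grid edge $g$, let $\Lambda(g)$ consist of all access links and all links between relays in the blocks of its ends. Reroute the grid scheme accordingly. Each link between relays belongs to a bounded number of sets $\Lambda(g)$. By \eqref{eq:reroute}, its load is $O(1/m)=O(1/W)$, uniformly in $\cV$.

For a good site $z$, let $\pi(z)$ be an endpoint of a link in its horizontal crossing. The two crossings of $z$ intersect each other, and they intersect a crossing of every adjacent good site. If two links intersect, each has an endpoint within distance $1/2$ of the intersection, so these endpoints coincide or are linked. Hence $\pi(z)$ and $\pi(z')$ are joined by an honest path in $\Lambda(zz')$ whenever $z$ and $z'$ are good and adjacent. The first and last columns are mapped to Alice and Bob.

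It follows that the honest relays carry the new scheme whenever the good sites carry the grid scheme. The latter event has probability at least $1-5Le^{-c_1m}$ for some $c_1>0$. Fix the points outside $\Omega$ so that its conditional probability is at least as large, and let $\cT$ be the resulting event in $\Omega$. This event does not depend on $\cV$. Every link between relays has rate at least $\varphi(1)$, so Lemma \ref{le:key} proves (a) for a small enough $c\le J\mu^2$.

\subsubsection{Part (b)}
We may assume $\delta<1$. Divide the plane into cells of side $1/r$, indexed by $\mathbb Z^2$, where $r\ge3$ is an integer. Let
\[
P=\{(a,b)\in\mathbb Z^2:\ a\ge1,\ (a+1)^2+(|b|+1)^2\le r^2\}.
\]
Any two relays in cells with displacement $(a,b)\in P$ are linked. Choose positive rationals $\varphi_{ab}=\varphi_{a,-b}$ just below $\varphi\big(r^{-1}\sqrt{(a+1)^2+(|b|+1)^2}\big)$, so that these links have rate at least $\varphi_{ab}$. By Riemann approximation of \eqref{eq:J}, we can fix $r$ and these rationals with
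\begin{equation}
\sigma:=\sum_{(a,b)\in P}a\,\varphi_{ab}\ge(1-\delta)Jr^3 .
\end{equation}
Let $\Gamma$ be the graph on cells whose edges have displacement in $P$ or $(0,1)$. Merge the cells that extend left of $\Omega$ into $A$, and those that extend right of $\Omega$ into $B$. All relays in a cell adjacent to $A$ or $B$ have the corresponding access link. We use only rows of cells that lie within the height of $\Omega$.

Apply Lemma \ref{le:grid} with $\delta'=\min\{\delta,\varphi(1)/\sigma\}$ to the grid with sites $(x,y)$, where $-1\le x\le\lceil rL/2\rceil$ and $r\le y<\lfloor rW\rfloor-r$. It has $m=\lfloor rW\rfloor-2r$ rows and $N\le rL$ columns. For each $(a,b)\in P$ and $o\in\{0,\dots,2a-1\}$, reroute a copy of its scheme into $\Gamma$ as follows.
\begin{itemize}
\item Site $(x,y)$ is mapped to cell $(2ax+o,y)$. The first and last columns are thereby mapped to $A$ and $B$.
\item The edge from $(x,y)$ to $(x+1,y)$ follows the two-step path through cell $(2ax+o+a,y+b)$.
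\item A vertical edge follows the corresponding vertical edge of $\Gamma$.
\end{itemize}
Average the copies with weights $\varphi_{ab}/(2\sigma)$, which sum to one.

Consider an edge of $\Gamma$ between unmerged cells. If its displacement is $(a,b)\in P$, it is used at most once as a first step, in a copy with parameters $(a,b)$, and at most once as a second step, in a copy with parameters $(a,-b)$. Its load is therefore at most $(1+\delta)\varphi_{ab}/(\sigma m)$. If it is vertical, its load is at most $\delta'/m\le\varphi(1)/(\sigma m)$.

Now apply Lemma \ref{le:tensor}, with the relays of each cell as a cluster, unit weights, and threshold $h=\lceil(1-\delta)\mu/r^2\rceil$. Every link between relays then has
\[
\ell(e)\le\frac{(1+\delta)I_e}{\sigma mh^2}.
\]
For $W\ge3/\delta$ we have $m\ge(1-\delta)rW$, and hence
\begin{equation}\label{eq:rate}
\frac{\sigma mh^2}{1+\delta}\ge(1-\delta)^5J\mu^2W .
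\end{equation}

It remains to bound the outage. In a given copy, call site $(x,y)$ good if each of the cells $(2ax+o,y)$ and $(2ax+o+a,y+b)$ is merged with a terminal or contains at least $h$ honest relays. Different sites use different cells, so they are independent. The honest count of a cell is Poisson with mean $\mu/r^2$. So for $\mu\ge\mu_0$, each site is bad with probability at most $\eta$.

Let $\cT$ be the event that the good sites carry the grid scheme in every copy. It does not depend on $\cV$, and on $\cT$ the honest relays carry the final scheme. There are at most $4r^3$ copies, so $\cT$ fails with probability at most $4r^4Le^{-c_1m}\le Le^{-cW}$ for large $W$. The constants $c_1$ and $c$ do not depend on $\mu$. Lemma \ref{le:key} and \eqref{eq:rate} prove (b), after replacing $\delta$ by $\delta/5$.

\subsection{Proof of Converse}\label{ss:conv}
Suppose $R$ is achievable with the set $\cT$. For each $\cH\in\cT$, take $\cV=\cH$ and $\cD=\emptyset$ in \eqref{eq:cut}. This gives $R\le\lambda(\cH)$.

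Cut $\Omega$ along its vertical middle line. Almost surely no access link crosses this cut. For a displacement $z$ with $z_1>0$, the left ends of crossing links lie in a region of area at most $z_1W$. So the expected total rate of the crossing honest links is at most $J\mu^2W$. Thus $(1-\epsilon)R\le\mathbb E\lambda\le J\mu^2W$, which proves (c).

For (d), it suffices to show that Alice and Bob are connected through honest relays with probability less than $1-\epsilon$. They are disconnected if one of the slabs $[i,i+1]\times[0,W]$, $0\le i<\lfloor L\rfloor$, has no honest relay. So the connection probability is at most $(1-e^{-\mu W})^{\lfloor L\rfloor}$, which tends to zero when $L\ge e^{2\mu W}$. When $\mu<\mu_c$ and $L=W$, it tends to zero by (P1).

\begin{Remark}
Suppose all relays form a Poisson process and each is compromised independently with a fixed probability $p<1$. At high density, large width and small outage, (b) and (c) show that the capacity is asymptotically $(1-p)^2$ times that of the fully trusted network, for all lengths allowed in (b). This is the fraction of links with two honest ends, so the loss is paid once and does not accumulate over the hops.
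\end{Remark}

\begin{Remark}
As in \cite{xdd}, one may also require secrecy from each honest relay. By the Mecke formula, the expected number of $u\in\cH$ with $\cH\setminus\{u\}\notin\cT$ equals $\mu LW\Pr(\cH\notin\cT)$. So, with outage at most $(1+\mu LW)\epsilon$, the same key is also secret from the coalition joined by any one honest relay.
\end{Remark}

\subsection{Many Pairs of Users}
Now let $\Omega=[0,W]^2$ and remove Alice, Bob and the access links. Some of the nodes are \emph{users}, grouped into disjoint pairs. Call the users \emph{$\kappa$-spread} if every axis-parallel square of side $\log^2W$ contains at most $\kappa\log^4W$ of them. This allows order $W^2$ users.

\begin{corollary}\label{co:pairs}
Fix $\mu>\mu_c$, $\varphi$ and $\kappa$. There are $c>0$ and sets $\cT_W$ of configurations, with Poisson probability tending to one as $W\to\infty$, such that the following holds. For every finite $\cV\subseteq\Omega$ and every pairing of $\kappa$-spread users, one protocol works for all honest sets $\cH\subseteq\cV$ in $\cT_W$. It gives a key of rate $c/W$ to every pair whose two users lie in the giant component of $\cH$. These keys are jointly uniform and secret from $\cV\setminus\cH$, in the sense of \eqref{eq:sec}.
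\end{corollary}
\begin{IEEEproof}
Let $T=\lfloor W/\log^2W\rfloor$, and divide $\Omega$ into $T\times T$ tiles of side $s=W/T$. Each tile contains $O(s^2)$ users. For a tile $Q$, fix a $3\times3$ block of tiles $Q^+\subseteq\Omega$ that contains $Q$ and all tiles touching it. A \emph{corridor} is a horizontal or vertical run of consecutive tiles.

The proof of Theorem \ref{th:plane}(a) gives each corridor a scheme between fictitious terminals at its ends. Its load on links between nodes is $O(1/s)$, and its outage is at most $We^{-\Omega(s)}$. Let $\cT_W$ be the event that no corridor is in outage, and that $\Omega$ and all blocks $Q^+$ have giant components. There are $O(T^3)$ conditions and $s\ge\log^2W$, so by (P3) the probability of $\cT_W$ tends to one.

Fix a pair of users and a column of tiles. Join the tiles of the two users by three corridors: horizontally to this column, along it, and horizontally again. Repeat the three schemes so that they have a common space $E$. Drop the fictitious links, and give each real link the sum of its subspaces in the three schemes. For each of the four end tiles $Q$, enlarge the subspaces of all links inside $Q^+$ to $E$.

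We check that $\cH\in\cT_W$ carries this scheme if both users lie in the giant component of $\Omega$. Take a flow of value $x$ in each corridor. An honest component of a corridor that is not linked to both fictitious terminals contributes zero to the value, so remove the flow on it. Every remaining node linked to a fictitious terminal starts an honest path of diameter at least $s-2$ inside the end tile $Q$. It therefore lies in the giant component of $Q^+$. Likewise, a user in tile $Q$ starts an honest path of diameter at least $s-1$ inside $Q^+$, and so lies in the giant component of $Q^+$. Links in these components admit all of $E$. Hence the fictitious links can be replaced by paths in these components, and the three flows join into a flow of value $x$ between the users.

Average over the $T$ choices of the column, as in two-phase routing \cite{vb}. For a fixed link, the loads summed over all pairs are bounded as follows.
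\begin{itemize}
\item Horizontal corridors contribute $O(Ts^2)\cdot O(1/s)=O(W)$.
\item Vertical corridors contribute $O(T^2s^2)\cdot O(1/T)\cdot O(1/s)=O(W)$.
\item Blocks at the users contribute $O(s^2)$.
\item Blocks at the turns contribute $O(Ts^2)\cdot O(1/T)=O(s^2)$.
\end{itemize}
The total is $O(W)$, and every link has rate at least $\varphi(1)$. So all pairs can run Algorithm 1 separately at rate $c/W$, on disjoint parts of the link keys. These parts are independent, and the proof of Lemma \ref{le:key} applies to each pair even when the parts of all other pairs are revealed. This gives joint uniformity and secrecy.
\end{IEEEproof}

\begin{Remark}
By \eqref{eq:cut}, the pairs separated by the middle line have total key rate at most the rate of that cut, whose mean is $O(W)$. So the order $1/W$ cannot be improved when order $W^2$ of the served pairs are separated in this way.
\end{Remark}

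\section{Conclusion}
This paper has addressed private key generation over many hops when an unknown set of relays colludes. For clustered PINs with product-form link rates and separate constraints on each cluster, the capacity equals the cut-set bound. For planar networks with Poisson honest relays above the percolation threshold and high-rate access links, the outage capacity is linear in the width over exponentially many hops. At high density and large width, it is asymptotic to the cut-set bound of the honest relays. The results assume free authenticated public discussion, and the field sizes and block lengths have not been optimized. The exact constant at a fixed supercritical density remains open.

\end{document}
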